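# A π/2 Theorem for First-Order Two-Level D-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the D-optimal augmentation of a first-order two-level design with $m$ parameters by $k$ further runs, taken from the full factorial with replication allowed. Let $\rho=\min\{k,m\}$. We introduce a *scaled spectral bound* that is computable in polynomial time, and we prove that (*i*) for every nonsingular initial design, it exceeds the optimal determinant by a factor of at most $(\pi/2)^\rho$ times a fixed polynomial in $\rho$, (*ii*) for every initial design and every fixed $\epsilon>0$, a randomized polynomial-time algorithm attains $(2/\pi-\epsilon)^\rho$ times the optimum, and (*iii*) the factor $(2/\pi+\epsilon)^k$ is NP-hard to attain when $k\le m^{1-\delta}$, for any fixed $\delta>0$. Results (*ii*) and (*iii*) also hold for assigning $k$ two-level factors to $m$ units with covariates and correlated errors. For that problem, in the same range of $k$, the approximation threshold for D-efficiency is therefore exactly $2/\pi$.

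KEY WORDS AND PHRASES: D-optimal; Factorial design; Spectral bound; Grothendieck inequality; Approximation threshold.

## 1. Introduction.

In the first-order model for $m-1$ two-level factors, a run is a $1\times m$ vector $x$ of signs with first entry 1. Its response has mean $x\beta$, and responses are uncorrelated with a common variance. Suppose that a set $F$ of runs has been made, with design matrix $X(F)$ and information matrix $D(F):=X^t(F)X(F)$, and that $k$ more runs are to be chosen. Since $x$ and $-x$ carry the same information, the condition on the first entry can be dropped. The D-optimal augmentation problem is

$$P(F,k):\qquad \max\big\{\det\big(D(F)+Y^tY\big)\ :\ Y\in\{\pm1\}^{k\times m}\big\}.$$

This is the problem of Ko, Lee and Wayne (1994), with the full factorial as candidate set and with unrestricted replication. The $2^{m-1}$ candidates are not part of the input. *Polynomial* will mean polynomial in $k$ and the length of the data.

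A second problem has nearly the same form. Suppose that $k\le m$ two-level factors are to be assigned to $m$ units, which have covariate matrix $Z$ and error covariance $\Gamma$. If row $j$ of $Y$ lists the levels of factor $j$, then the information matrix for the $k$ effects is $YBY^t$, where $B=\Gamma^{-1}-\Gamma^{-1}Z(Z^t\Gamma^{-1}Z)^{-1}Z^t\Gamma^{-1}$. So, for a positive-semidefinite matrix $B$, we also consider

$$P'(B,k):\qquad \max\big\{\det(YBY^t)\ :\ Y\in\{\pm1\}^{k\times m}\big\}.$$

Here the D-efficiency of $Y$ is the $k$-th root of the ratio of its value to the optimum.

Dykstra (1971) gave an early heuristic for augmentation. Welch (1982) obtained provably optimal designs by branch-and-bound, using a bound from Hadamard's inequality. Ko, Lee and Wayne added a spectral bound and showed that the two are incomparable. Later bounds are developed by Li et al. (2022) and by Ponte, Fampa and Lee (2025). For an explicit list of candidates, Nikolov (2015) approximates the largest $k\times k$ Gram determinant within $e^{-k-o(k)}$, and Singh and Xie (2020) obtain D-efficiency $1/e$. For the implicit two-level candidate set, with $F=\emptyset$ and $k\ge m$, Pillai et al. (2024) show that a local search has D-efficiency at least $\frac{k-m+1}{k}\cdot\frac{m}{m+k(\pi/2-1)}$.

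The case $k=1$ is understood. It amounts to maximizing a positive-semidefinite form over sign vectors, where the ratio $2/\pi$ is attainable (Rietz (1974), Nesterov (1998)) and is NP-hard to improve (Briët, Regev and Saket (2017)). Bhat et al. (2020) apply the algorithm to the allocation of one treatment. For larger $k$, drawing the rows independently incurs Nikolov's factor $k!/k^k$ as well, which leads to the base $2/(\pi e)\approx0.23$. We show that this second loss can be avoided, and that the correct base is $2/\pi\approx0.64$.

In Section 2, we show that for $k\le m^{1-\delta}$ no efficiently computable upper bound is always within $(\pi/2-\epsilon)^k$ of the optimum, unless P = NP. This is a reduction from the case $k=1$. In Section 3, we define the scaled spectral bound and show that a design with $k$ real-valued runs nearly attains it. In Section 4, we convert real-valued runs to two-level runs, one at a time. This gives our main result, Theorem 4.2, an analogue for determinants of the $\pi/2$ theorem: with $\rho:=\min\{k,m\}$, the bound is within $(2\rho)^c(\pi/2)^\rho$ of the optimum, for an absolute constant $c$. In Section 5, we treat bounded $k$ separately, and so obtain the ratio $(2/\pi-\epsilon)^\rho$ for all $k$ and $m$.

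Throughout, $\gamma:=2/\pi$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms. The notation $O(\cdot)$ hides only absolute constants.

## 2. Computational Complexity.

To *approximate* $v\ge 0$ *within* $a<1$ is to compute a number in $[av,v]$. Equivalently, it is to compute an upper bound on $v$ that is at most $v/a$. For a positive-semidefinite $B$, let $\mathrm{val}(B)$ be the maximum of $yBy^t$ over sign vectors $y$. For $n$ a power of two, $H_n$ denotes the Sylvester–Hadamard matrix, whose first row is all ones.

**Proposition 2.1.** (Briët, Regev and Saket (2017), Theorem 1.3, stated there for $\sqrt{\mathrm{val}}$.) For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{val}(B_0)$ within $\gamma+\epsilon$, for rational positive-semidefinite $B_0$.

To use this result, we must realize $B_0$ by means of a two-level design.

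**Lemma 2.2.** Fix a rational $\eta\in(0,1/10)$. Given $B_0\neq0$, we can construct in polynomial time a number $\nu>0$ and a sign matrix $X$, with $D:=X^tX$ nonsingular, such that
$$1+\mathrm{val}(D^{-1})=(1+O(\eta))\,\nu\,\mathrm{val}(B_0).$$

*Proof:* By padding and scaling, we may assume that the order $n$ of $B_0$ is a power of two and that $\operatorname{tr}B_0=1$. Then $\mathrm{val}(B_0)\ge1$. The matrix $B_1:=B_0+(\eta/n)I$ has its eigenvalues in $[\eta/n,2]$, and $\mathrm{val}(B_1)=\mathrm{val}(B_0)+\eta$.

Let $u:=\lceil n/\eta\rceil$, and let $K$ be an integer matrix that is entrywise within 1 of $uB_1^{-1/2}$. Then $\|KB_1^{1/2}/u-I\|\le\sqrt2\,\eta$. Hence $(K^tK)^{-1}=(1+O(\eta))B_1/u^2$ as quadratic forms. Let $r$ be the least power of two with $r\ge2\max|K_{ij}|$ and $\nu:=r^2/(4u^2)\ge1/\eta$. It is polynomial in $n$.

We use $nr$ columns, in $n$ groups of $r$. Let $X_1$ be a sign matrix with $n$ rows, in which row $i$ has sum $2K_{ij}$ on group $j$. Let $X_2:=H_n\otimes H_r'$, where $H'_r$ is $H_r$ without its first row. Then $X_2^tX_2$ is $nr$ times the projection onto the vectors whose group sums vanish. Let $X$ consist of $X_1$ and $u$ copies of $X_2$. Since $K$ is invertible, $X$ has full column rank.

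Let $y$ be a sign vector, and let $x\in[-1,1]^n$ be its vector of group averages. We have
$$yD^{-1}y^t=\min\{|a|^2+|b|^2:(a,b)X=y\},$$
where $a$ multiplies $X_1$. Taking group sums forces $2aK=rx$, so $|a|^2=(1+O(\eta))\,\nu\, xB_1x^t$. The least value of $|b|^2$ is
$$\frac{|y-aX_1|^2}{unr}\le\frac{2+2n|a|^2}{u}\le2\eta(1+|a|^2).$$
Every sign vector occurs as $x$, and $xB_1x^t$ is convex, so its maximum is $\mathrm{val}(B_1)$. Since $\nu\,\mathrm{val}(B_0)\ge1/\eta$, the additive terms are absorbed by the factor $1+O(\eta)$. ■

**Theorem 2.3.** Fix $\epsilon,\delta\in(0,1)$, and let $k(m)$ be a polynomial-time computable function with $1\le k(m)\le m^{1-\delta}$ for all large $m$. For $k=k(m)$, it is NP-hard to approximate the optimal value of $P(F,k)$ within $(2/\pi+\epsilon)^k$, even when $D(F)$ is nonsingular. The same holds for $P'(B,k)$.

*Proof:* Take $X$ and $D$ from Lemma 2.2, with $m_0$ columns. Let $v:=\mathrm{val}(D^{-1})$ be attained by $y^*$. Let $h$ be the least power of two with $h\ge m_0^{1/\delta}$, and let $m:=hm_0$. Then $k\le h$.

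Put $X(F):=H_h\otimes X$. Then $D(F)=hI_h\otimes D$ and $\mathrm{val}(D^{-1}(F))=v$. By Hadamard's inequality,
$$\det(D(F)+Y^tY)=\det D(F)\cdot\det\big(I+YD^{-1}(F)Y^t\big)\le\det D(F)\cdot(1+v)^k .$$
Equality holds when $Y$ consists of $k$ rows of $H_h\otimes y^*$. So an approximation within $(\gamma+\epsilon)^k$ gives $1+v$ within $\gamma+\epsilon$. For small $\eta$, this gives $\mathrm{val}(B_0)$ within $\gamma+\epsilon/2$, and Proposition 2.1 applies.

For $P'$, let $m_0$ be the order of $B_0$, and take $B:=I_h\otimes B_0$. The same argument shows that the optimal value is $(h\,\mathrm{val}(B_0))^k$. ■

## 3. Upper Bounds.

Let $B$ be positive semidefinite of order $m$. For a real matrix $V$ with columns $v_1,\dots,v_m$, define
$$g(V)=g_B(V):=\det(I+VBV^t),\qquad \mathrm{opt}(B,k):=\max\{g(Y):Y\in\{\pm1\}^{k\times m}\}.$$
If $D(F)$ is nonsingular, then the value of $P(F,k)$ is $\det D(F)\cdot\mathrm{opt}(D^{-1}(F),k)$. We return to the singular case, and to $P'$, at the end of the section.

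The value $g_B(V)$ depends on $V$ only through $V^tV$, and it is nondecreasing in $B$. We use three more facts.

(a) By the Cauchy–Binet formula, $g(V)$ is the sum of the squared maximal minors of $[I,\ VB^{1/2}]$, so it is convex in each row of $V$. Hence a matrix with entries in $[-1,1]$ can be changed to a sign matrix, one entry at a time, without decreasing $g$.

(b) If $V$ has $k$ rows and $0\le a\le1$, then $g(\sqrt a\,V)\ge a^\rho g(V)$, because $VBV^t$ has rank at most $\rho$.

(c) If $V$ consists of a row $y$ followed by $V'$, then $g_B(V)=(1+yBy^t)\,g_{B[y]}(V')$, where $B[y]:=B-By^tyB/(1+yBy^t)\succeq0$.

A coordinate with $B_{ii}=0$ has no effect on $g$, and we delete such coordinates. For $\lambda\ge0$, let
$$\psi(\lambda):=\max_{p\ge0}\{\log(1+p\lambda)-p\}.$$
The maximum is attained at $p(\lambda):=\max\{0,1-1/\lambda\}$. Thus $\psi(\lambda)=0$ for $\lambda\le1$, and $\psi(\lambda)=\log\lambda-1+1/\lambda$ for $\lambda\ge1$.

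For positive weights $w=(w_1,\dots,w_m)$, let $W:=\operatorname{diag}(w)$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $B_w:=W^{-1/2}BW^{-1/2}$. For $\kappa>0$, put
$$\sigma_w:=\kappa\sum_{i=1}^m w_i+\sum_{l=1}^{\rho}\psi(\lambda_l),\qquad \sigma(B,k,\kappa):=\min_{w>0}\sigma_w .$$
The minimum exists, because $\lambda_1\ge B_{ii}/w_i$ for each $i$. We define the *scaled spectral bound*
$$\mathcal S^*(B,k):=\exp\sigma(B,k,k).$$

If $B=D^{-1}(F)$ and $D(F)=LL^t$, then the $\lambda_l$ are the squared singular values of $W^{-1/2}L^{-t}$. The diagonal matrix $W^{-1/2}$ stands where Ko, Lee and Wayne have the matrix of all candidates. Optimizing a diagonal inside an eigenvalue bound is familiar from Delorme and Poljak (1993), and the optimal weights are relatives of those of Lewis (1978). The treatment of the eigenvalues is akin to the factorization bounds of Nikolov (2015) and Li (2025).

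We call $V$ *critical* for $w$ if
$$(I+VBV^t)^{-1}VB=VW.$$

**Lemma 3.1.** The maximum of $\log g(V)-\sum_iw_i|v_i|^2$ over real $k\times m$ matrices is $\sum_{l\le\rho}\psi(\lambda_l)$. Every maximizer is critical. The maximizers are exactly the $V$ with
$$W^{1/2}V^tVW^{1/2}=\sum_{l\le\rho}p(\lambda_l)\,e_le_l^t$$
for some orthonormal eigenvectors $e_1,\dots,e_\rho$ of $B_w$ belonging to $\lambda_1,\dots,\lambda_\rho$.

*Proof:* The function tends to $-\infty$ at infinity, and its stationary points are the critical matrices. Let $V$ be critical, and let $U:=VW^{1/2}$. Multiplying on the left by an orthogonal matrix, we may assume that $UB_wU^t=\operatorname{diag}(d)$. Then row $u_j$ satisfies $u_jB_w=(1+d_j)u_j$.

A nonzero row is therefore an eigenvector, with eigenvalue $\lambda=1+d_j=1+\lambda|u_j|^2$. So $\lambda>1$ and $|u_j|^2=p(\lambda)$, and the row contributes $\psi(\lambda)$ to the function. The nonzero rows are orthogonal, because $UB_wU^t$ is diagonal, so there are at most $\rho$ of them. Conversely, any orthogonal rows of this kind give the sum of their contributions. The lemma follows, since $\psi$ is strictly increasing on $[1,\infty)$. ■

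**Proposition 3.2.** If $V$ has $k$ rows and $|v_i|^2\le\kappa$ for all $i$, then $\log g(V)\le\sigma(B,k,\kappa)$. In particular, $\mathrm{opt}(B,k)\le\mathcal S^*(B,k)$. For rational $B$, the bound can be computed to relative error $\eta$ deterministically, in time polynomial in the data, $k$ and $\log(1/\eta)$.

*Proof:* The inequality is immediate from Lemma 3.1. That lemma also expresses $\sigma_w$ as a maximum of affine functions of $w$, so $\sigma_w$ is convex. We have $\sigma_w\ge\kappa w_i+\psi(B_{ii}/w_i)$. Comparison with $w=(1,\dots,1)$ therefore confines the minimizers to a box $2^{-\rm poly}\le w_i\le2^{\rm poly}$. The ellipsoid method now applies (Grötschel, Lovász and Schrijver (1988)). ■

**Example 3.3. Orthogonal Initial Designs.** Let $D(F)=fI$ and $k\le m$. By symmetry and convexity, equal weights are optimal, and our bound for $P(F,k)$ is $f^{m-k}(f+m)^k$. Any $k$ orthogonal sign vectors attain it. The spectral bound of Ko, Lee and Wayne, applied to $k$ copies of the full factorial, is $f^{m-k}(f+k2^{m-1})^k$. ■

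If $V$ is critical, we write
$$H:=VWV^t=\sum_iw_iv_iv_i^t,\qquad c_i:=w_i|v_i|^2 .$$
Criticality gives $H=I-(I+VBV^t)^{-1}$, so $0\preceq H\preceq I$. The next lemma controls the effect of changing a critical matrix. Its second part is a form of an inequality of Ball (1989).

**Lemma 3.4.** Let $V$ be critical for $w$.

(i) For every $\tilde V$ of the same size, $g(\tilde V)\ge g(V)\,\det\big(I+(\tilde V-V)WV^t\big)^2$.

(ii) For positive $a_1,\dots,a_m$, the matrix $K:=I+\sum_i(a_i-1)w_iv_iv_i^t$ satisfies $\det K\ge\prod_ia_i^{c_i}$.

*Proof:* Apply the Cauchy–Schwarz inequality to the maximal minors of $[I,\ \tilde VB^{1/2}]$ and $[I,\ VB^{1/2}]$. This gives $g(\tilde V)g(V)\ge\det(I+\tilde VBV^t)^2$. Criticality gives $BV^t=WV^t(I+VBV^t)$, so
$$I+\tilde VBV^t=\big(I+(\tilde V-V)WV^t\big)(I+VBV^t).$$
This proves (i).

For a unit vector $x$, the number $x^tKx=x^t(I-H)x+\sum_ia_iw_i(v_i\cdot x)^2$ is a convex combination of $1,a_1,\dots,a_m$. Hence $\log x^tKx\ge\sum_iw_i(v_i\cdot x)^2\log a_i$. Summing over an orthonormal eigenbasis of $K$ proves (ii). ■

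We now show that the first inequality of Proposition 3.2 is nearly attained. The difficulty is that $\lambda_\rho$ may be a multiple eigenvalue. We resolve it by a matrix version of the pivotal method of Deville and Tillé (1998), with relative entropy as potential. (An entropy potential also guides the iterative rounding of Bansal et al. (2026).)

**Lemma 3.5.** There is a $k\times m$ matrix $V$ with $|v_i|^2\le\kappa$ for all $i$ and
$$\log g(V)\ge\sigma(B,k,\kappa)-8-4\log\rho .$$
If $\operatorname{rank}B\le k$, then there is a critical $V$ with $|v_i|^2=\kappa$ for all $i$ and $\log g(V)=\sigma(B,k,\kappa)$.

*Proof:* Let $w$ minimize $\sigma_w$. The subdifferential of a maximum of affine functions, over a compact index set, is the convex hull of the active gradients. Near $w$, the maximizers in Lemma 3.1 lie in a compact set. So $(\kappa,\dots,\kappa)$ is a convex combination of the vectors $(|v_i|^2)_i$ of maximizers.

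Let $\mathcal L$ be the eigenspace of $\lambda_\rho$, let $p:=p(\lambda_\rho)$, and let $Z_0:=\sum_{\lambda_l>\lambda_\rho}p(\lambda_l)e_le_l^t$. Let $r$ be the number of $l\le\rho$ with $\lambda_l=\lambda_\rho$. The maximizers correspond to the matrices $Z_0+p\Pi$, where $\Pi$ is the projection onto an $r$-dimensional subspace of $\mathcal L$. Hence there is a matrix $Q$, with range in $\mathcal L$, such that
$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q=r,\qquad c_i(Q):=(Z_0+pQ)_{ii}=\kappa w_i\quad\text{for all }i.\tag{1}$$

If $\operatorname{rank}B\le k$, then $p=0$ or $\dim\mathcal L=r$. All maximizers then have the same column norms, and the second assertion follows.

In general, we move $Q$ to a projection, while tracking
$$\mathcal E(Q):=\sum_ic_i(Q)\log\frac{c_i(Q)}{\kappa w_i},$$
which is initially 0. Suppose that $Q$ has $n>0$ eigenvalues strictly between 0 and 1. Its trace is an integer, so $n\ge2$. Fix orthonormal eigenvectors for these eigenvalues. For two of them, $e$ and $e'$, with eigenvalues $q$ and $q'$, let
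$$Q^\pm:=Q\pm\omega\,(ee'^t+e'e^t),\qquad\omega^2:=\min\{qq',(1-q)(1-q')\}.$$
Both matrices lie between 0 and $I$, have trace $r$ and range in $\mathcal L$, and have fewer than $n$ fractional eigenvalues.

The number $c_i=c_i(Q)$ changes by $\pm d_i$, where $d_i=2p\omega\,e(i)e'(i)$. By $\log(1+x)\le x$, the mean of $\mathcal E(Q^+)$ and $\mathcal E(Q^-)$ exceeds $\mathcal E(Q)$ by at most $\sum_id_i^2/c_i$. (If $c_i=0$, then $d_i=0$, and we omit the term.) Let $c_i'\le c_i$ be the sum of $pq\,e(i)^2$ over the $n$ fractional eigenpairs. Since $\omega^2\le qq'$, the sum of $d_i^2$ over all $\binom n2$ pairs is at most $2(c_i')^2$. Therefore some pair and some sign increase $\mathcal E$ by at most
$$\frac{2\sum_ic_i'}{\binom n2}\le\frac{4\min\{n,\rho\}}{n(n-1)} .$$
We make that move and repeat. Each value of $n$ occurs at most once, so we end at a projection $\Pi$ with
$$\mathcal E(\Pi)\le\sum_{n=2}^{\rho}\frac4{n-1}+\sum_{n>\rho}\frac{4\rho}{n(n-1)}\le8+4\log\rho .$$

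Let $V^\circ$ be a maximizer corresponding to $Z_0+p\Pi$. It is critical, with $c_i=c_i(\Pi)$. The moves preserve the trace, so $\sum_ic_i=\kappa\sum_iw_i$, and hence $\log g(V^\circ)=\sigma(B,k,\kappa)$. Multiply each nonzero column by $a_i:=\sqrt{\kappa w_i/c_i}$, which makes its squared norm $\kappa$. By the two parts of Lemma 3.4, $\log g$ decreases by at most $-2\sum_ic_i\log a_i=\mathcal E(\Pi)$. ■

Singular problems are handled by perturbation, as in Ko, Lee and Wayne. For $0<\alpha\le1$,
$$\begin{aligned}\det(D(F)+\alpha I+Y^tY)&=\det(D(F)+\alpha I)\;g_{(D(F)+\alpha I)^{-1}}(Y),\\ \det(\alpha I+YBY^t)&=\alpha^k\,g_{\alpha^{-1}B}(Y).\end{aligned}\tag{2}$$
We may assume that the data are integers, so a positive optimal value of $P$ or $P'$ is at least 1. For every $Y$, the left sides of (2) exceed the unperturbed objectives by an amount between 0 and $\alpha2^{\rm poly}$. Our guarantees do not depend on $B$. They therefore carry over, with an exponentially small error, when $\alpha$ is a small enough number of polynomial length.

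## 4. A Rounding Algorithm.

We make one run at a time by the hyperplane rounding of Goemans and Williamson (1995). After each run, we project out the direction that was used and restore the column norms. The next lemma shows that this exchanges a real-valued run of mean square $\gamma$ for a two-level run almost without loss.

**Lemma 4.1.** There is an absolute constant $C\ge1$ with the following property. Let $V$ be a critical matrix with $j\ge2$ rows and $|v_i|^2=\gamma j$ for all $i$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^j$, and put
$$\tau_i:=\frac{(\theta\cdot v_i)^2}{\gamma j},\qquad\delta_i:=\frac{j\tau_i-1}{2(j-1)},\qquad y_i:=\operatorname{sign}(\theta\cdot v_i),\qquad v_i':=(1+\delta_i)(I-\theta\theta^t)v_i .$$
Let $\tilde V$ have columns $y_i\theta+v_i'$, and let $N:=I+(\tilde V-V)WV^t$. Then $|v_i'|^2\le\gamma(j-1)$ for all $i$, $\det N\le6$, and
$$\mathbb E\det N\ge1-\epsilon_j,\qquad\text{where }\ \epsilon_j:=C\,\frac{\sqrt{\min\{j,m\}}}{j^{3/2}} .$$

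*Proof:* We have $|\delta_i|\le1/2$ and $j(1-\tau_i)=(j-1)(1-2\delta_i)$. Hence
$$|v_i'|^2=\gamma(j-1)(1+\delta_i)^2(1-2\delta_i)\le\gamma(j-1).$$

Let $h:=\operatorname{tr}H=\sum_ic_i$. Then $h\le\min\{j,m\}$, and $\sum_iw_i=h/(\gamma j)\le\pi/2$. Define
$$\Delta:=\sum_i\delta_iw_iv_iv_i^t,\qquad K:=I+\Delta,\qquad z:=(I-H)\theta+\sum_iw_iy_iv_i .$$
Then $\|\Delta\|\le1/2$ and $N=(I-\theta\theta^t)K+\theta z^t$. Since $\det(I-\theta\theta^t+\theta x^t)=x\cdot\theta$ for every $x$,
$$\det N=\det K\cdot z^tK^{-1}\theta=\det K\cdot\big(z\cdot\theta-z^tK^{-1}\Delta\theta\big).\tag{3}$$

We bound the terms of (3). The matrix $[VW^{1/2},\ (I-H)^{1/2}]$ has orthonormal rows, so
$$|z|^2\le1+\sum_iw_i\le1+\frac\pi2,\qquad|\Delta\theta|^2\le\sum_ic_i\delta_i^2\tau_i .$$
With $\varphi(s):=|s|-s^2$, we have
$$\zeta:=z\cdot\theta=1+\sum_iw_i\varphi(\theta\cdot v_i),$$
and $\zeta\ge0$ because $H\preceq I$. Let
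$$T_1:=\sum_ic_i\delta_i=\operatorname{tr}\Delta=\frac{j\,\theta^tH\theta-h}{2(j-1)},\qquad T_2:=\sum_ic_i\delta_i^2 .$$
Since $\theta^tH\theta\le\min\{1,h\}$, we have $T_1\le1/2$. Lemma 3.4(ii), together with $\log(1+\delta)\ge\delta-\delta^2$ for $|\delta|\le1/2$, gives the first of the inequalities
$$1+T_1-T_2\le\det K\le e^{\operatorname{tr}\Delta}\le\sqrt e .$$
Now (3) and $\|K^{-1}\|\le2$ give $\det N\le2\sqrt{e(1+\pi/2)}<6$, and also
$$\det N\ge\zeta+\zeta T_1-O(T_2)-O(|\Delta\theta|).\tag{4}$$

It remains to take expectations in (4). We have $\mathbb E\,j\tau_i=1$, $\mathbb E(j\tau_i)^2\le3$ and $\mathbb E(j\tau_i)^3\le15$. So $\mathbb E\delta_i=0$, $\mathbb E\delta_i^2=O(j^{-2})$ and $\mathbb E\delta_i^2\tau_i=O(j^{-3})$. It follows that
$$\mathbb ET_1=0,\qquad\mathbb ET_2=O(h/j^2),\qquad\mathbb E|\Delta\theta|=O(\sqrt h/j^{3/2}).$$

If $\chi$ is a standard normal vector in $\mathbb R^j$, then $\sqrt\gamma=\mathbb E|\chi_1|=\mathbb E|\chi|\cdot\mathbb E|\theta_1|\le\sqrt j\,\mathbb E|\theta_1|$. Thus
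$$\mathbb E|\theta\cdot v_i|\ge\gamma=\mathbb E(\theta\cdot v_i)^2,$$
and so $\mathbb E\zeta\ge1$. This is the step that determines the constant $2/\pi$.

Finally, let $h_i:=v_i^tHv_i/|v_i|^2\in[0,1]$. By rotational symmetry about $v_i$,
$$\mathbb E[\theta^tH\theta\mid\theta\cdot v_i]=\tau_ih_i+(1-\tau_i)\frac{h-h_i}{j-1},\qquad\text{so}\qquad\mathbb E[T_1\mid\theta\cdot v_i]=\delta_i\,\frac{jh_i-h}{j-1}.$$
The last quantity is at most $2|\delta_i|$ in absolute value. Also $\mathbb E\varphi(\theta\cdot v_i)^2=O(1)$. By $\mathbb ET_1=0$ and the Cauchy–Schwarz inequality,
$$|\mathbb E\,\zeta T_1|\le2\sum_iw_i\,\mathbb E|\varphi(\theta\cdot v_i)\,\delta_i|=O(h/j^2).$$
Since $h/j^2\le\sqrt h/j^{3/2}$, the lemma follows from (4). ■

**Theorem 4.2.** There is an absolute constant $c$ such that, for every positive-semidefinite $B$ of order $m$ and every $k\ge1$,
$$\mathrm{opt}(B,k)\ \le\ \mathcal S^*(B,k)\ \le\ (2\rho)^c\Big(\frac\pi2\Big)^{\rho}\,\mathrm{opt}(B,k),\qquad\rho=\min\{k,m\}.$$
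For rational $B$, a randomized algorithm finds, in expected polynomial time, a sign matrix $Y$ with $g(Y)\ge(2\rho)^{-c}(2/\pi)^\rho\,\mathcal S^*(B,k)$.

*Proof:* The first inequality is Proposition 3.2. For the rest, take the matrix of Lemma 3.5 with $\kappa=k$, and multiply it by $\sqrt\gamma$. By (b), the result $V$ has $|v_i|^2\le\gamma k$ and
$$g(V)\ge e^{-8}\rho^{-4}\gamma^\rho\,\mathcal S^*(B,k).$$

The algorithm maintains a list of finished sign rows, a current matrix $B$, and a real matrix $V$ with $j$ rows and $|v_i|^2\le\gamma j$. Initially $j=k$. While $j>j_0:=\lceil4C\rceil$, it performs the following steps.

1. Let $B':=BV^t(VBV^t)^+VB$, where $^+$ denotes the pseudoinverse. Then $0\preceq B'\preceq B$, $\operatorname{rank}B'\le j$, and $g_{B'}(V)=g_B(V)$.
2. Apply the second part of Lemma 3.5 to $B'$, with $j$ rows and $\kappa=\gamma j$. This gives a matrix $V^*$ that is critical for $B'$. By Proposition 3.2, $g_{B'}(V^*)\ge g_B(V)$.
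3. Apply Lemma 4.1 to $V^*$, drawing $\theta$ until $\det N\ge1-2\epsilon_j$. For coordinates with $B'_{ii}=0$, take $y_i=1$ and $v_i'=0$.
4. In an orthonormal basis that starts with $\theta$, the matrix $\tilde V$ consists of the sign row $y$ and a matrix $V'$ with $j-1$ rows. Add $y$ to the list, and replace $(B,V,j)$ by $(B[y],V',j-1)$.

For $j>j_0$ we have $\epsilon_j\le C/j\le1/4$. Since $\det N\le6$ and $\mathbb E\det N\ge1-\epsilon_j$, each draw in step 3 succeeds with probability at least $\epsilon_j/6$. By Lemma 3.4(i),
$$g_B(\tilde V)\ge g_{B'}(\tilde V)\ge(1-2\epsilon_j)^2g_{B'}(V^*)\ge e^{-8\epsilon_j}g_B(V).$$
Consider the original objective, evaluated at the finished rows together with $V$. By (c), each pass multiplies it by at least $e^{-8\epsilon_j}$. Moreover,
$$\sum_{j\le k}\epsilon_j\le C\Big(\sum_{j\le\rho}\frac1j+\sqrt\rho\sum_{j>\rho}j^{-3/2}\Big)\le C(3+\log\rho).$$

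When $j\le j_0$, the entries of $V/\sqrt j$ lie in $[-1,1]$. By (b) and (a), we can replace $V$ by a sign matrix while retaining at least the constant fraction $j_0^{-j_0}$ of the value. This proves the second inequality, and it gives the algorithm in exact arithmetic.

We finish by checking that polynomial precision suffices. The step that needs care is finding $w$ and $Q$ in (1), because multiplicities of eigenvalues are unstable. Let $\eta>0$, and replace $\sum_{l\le\rho}\psi(\lambda_l)$ in $\sigma_w$ by
$$\max\Big\{\operatorname{tr}\big(R\,\psi(B_w)\big)-\tfrac\eta2\|R\|_{\rm F}^2\ :\ 0\preceq R\preceq I,\ \operatorname{tr}R=\rho\Big\}.$$
This changes $\sigma_w$ by at most $\eta\rho$. The maximizer $R_w$ is the feasible matrix nearest to $\psi(B_w)/\eta$. It has the eigenvectors of $B_w$, and its eigenvalues are the numbers $(\psi(\lambda_l)-\nu)/\eta$, for some $\nu$, truncated to $[0,1]$.

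The modified function is convex in $w$. Indeed, up to constants, it is a maximum of nonnegative combinations of the partial sums of the $\psi(\lambda_l)$, which are convex by Lemma 3.1. Its partial derivatives are $\kappa-(R_w\,p(B_w))_{ii}/w_i$. They are Lipschitz with constant $2^{\rm poly}/\eta$ on the box of Proposition 3.2, enlarged so that the minimizers lie well inside it. So the ellipsoid method makes them all at most $\eta$ in absolute value, in time polynomial in the data and $\log(1/\eta)$.

Where $R_w$ has fractional eigenvalues, the values $\psi(\lambda_l)$ agree to within $\eta$. The corresponding values $\max\{1,\lambda_l\}$ then agree to within $2^{\rm poly}\sqrt\eta$. We use the span of these eigenvectors as $\mathcal L$, and the restriction of $R_w$ to it as $Q$. We form $Z_0$ from the eigenvectors on which $R_w$ equals 1. Then (1), and the criticality and value of $V^\circ$, hold with error $2^{\rm poly}\eta^{1/4}$.

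These errors, and those of rounded arithmetic, enter our determinant estimates additively, multiplied by at most $2^{\rm poly}$. They alter a sign in step 3 only with exponentially small probability. They are therefore negligible when $\log(1/\eta)$ is a large enough polynomial. Lengths do not grow from pass to pass: $V$ is stored to a fixed precision, and the current $B$ equals $B-BY^t(I+YBY^t)^{-1}YB$ in terms of the original $B$ and the finished rows $Y$. ■

For nonsingular $D(F)$, the number $\det D(F)\cdot\mathcal S^*(D^{-1}(F),k)$ thus bounds $P(F,k)$ within $(2\rho)^c(\pi/2)^\rho$. By Theorem 2.3, no polynomial-time bound has a smaller base, unless P = NP.

## 5. An Algorithm for Few Runs.

The factor $(2\rho)^c$ matters only when $\rho$ is small. For bounded $k$, we remove it from the approximation ratio, though not from the bound. We first make a semidefinite relaxation weakly correlated, and then round it with shifted thresholds. This plan comes from Barak, Raghavendra and Steurer (2011) and from Raghavendra and Tan (2012). We need a rounding that shrinks the mean and the linear part by the same factor $\sqrt\gamma$.

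**Lemma 5.1.** Let $\mu^2+s^2=1$, with $s\ge0$. There is a function $\xi$ such that, for all real $\chi$,
$$\sqrt\gamma\,(\mu+s\chi)+\xi(\chi)\in[-1,1]\qquad\text{and}\qquad|\xi(\chi)|=O(s(1+|\chi|)),$$
and such that $\mathbb E\,\xi(\chi)=\mathbb E\,\chi\xi(\chi)=0$ when $\chi$ is standard normal.

*Proof:* Let $J(u):=\int_0^ue^{-x^2/2}dx$. Since $J(\infty)=\sqrt{\pi/2}>1$, there is $u=O(1)$ with $J(u)=\mu$. The even function $J(u)^2+e^{-u^2}$ equals 1 at 0. Its derivative $2e^{-u^2/2}(J(u)-ue^{-u^2/2})$ is nonnegative for $u\ge0$. Hence $e^{-u^2}\ge s^2$. So $a:=se^{u^2/2}$ lies in $[0,1]$, and $a=O(s)$.

The function $(1-a)\sqrt\gamma\,\mu+a\operatorname{sign}(\chi+u)$ takes values in $[-1,1]$. Let $\xi$ be this function minus $\sqrt\gamma(\mu+s\chi)$. The remaining claims follow from $\mathbb E\operatorname{sign}(\chi+u)=\sqrt\gamma\,J(u)$ and $\mathbb E\,\chi\operatorname{sign}(\chi+u)=\sqrt\gamma\,e^{-u^2/2}$. ■

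**Lemma 5.2.** Fix $k$ and $\delta>0$. For rational positive-semidefinite $B$ of order $m\ge k$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a sign matrix $Y$ with $g(Y)\ge(1-\delta)\gamma^k\,\mathrm{opt}(B,k)$.

*Proof:* We first reduce the objective to a bounded number of parameters. Let $w$ satisfy (1) with $\kappa=k$. Taking traces gives $\sum_iw_i\le1$. Put
$$\Omega:=(e_1,\dots,e_k),\quad\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\quad\bar\lambda:=\max\{1,\lambda_k\},\quad A:=\bar\lambda^{-1}\sum_{l>k}\lambda_le_le_l^t .$$
Then $0\preceq A\preceq I$. For $Y\in[-1,1]^{k\times m}$, the rows of $U:=YW^{1/2}$ have norm at most 1, and
$$g(Y)=\Phi(U\Omega,\,UAU^t),\qquad\text{where }\ \Phi(T,G):=\det(I+T\Lambda T^t+\bar\lambda G).$$

As a polynomial in $\lambda_1,\dots,\lambda_k,\bar\lambda$, this determinant has total degree at most $k$, and degree at most 1 in each $\lambda_l$. Each such monomial is at most
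$$\prod_{l\le k}\max\{1,\lambda_l\}\le e^k\mathcal S^*(B,k).$$
By Theorem 4.2, $\Phi/\mathrm{opt}(B,k)$ is therefore a polynomial in the entries of $T$ and $G$ whose coefficients are bounded in terms of $k$ alone. For $G\succeq0$, the function $\Phi$ is nondecreasing in $G$, and $\Phi(\sqrt\gamma\,T,\gamma G)\ge\gamma^k\Phi(T,G)$.

Let $U^*$ correspond to an optimal sign matrix, and let $T^*:=U^*\Omega$ and $G^*:=U^*AU^{*t}$. By (a), it suffices to find $Y\in[-1,1]^{k\times m}$ with
$$\|U\Omega-\sqrt\gamma\,T^*\|\le\delta',\qquad UAU^t+\delta'I\succeq\gamma G^*,\tag{5}$$
where $\delta'>0$ depends only on $k$ and $\delta$.

Next, we construct a Gaussian substitute for $U^*$. Fix a small $\eta>0$. Consider Gaussian random $k\times m$ matrices $\tilde U$, possibly degenerate, with $\mathbb E\tilde U_{ji}^2=w_i$. We regard them as vectors in $\mathbb R^{km}$, and describe each by its mean $\bar U$ and its second-moment matrix $M$. These pairs form a convex set with a semidefinite description, and $\operatorname{tr}M\le k$.

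By trying a bounded number of grid points, we may assume that $T^*$ and $G^*$ are known entrywise to within $\eta/2$. We require $\mathbb E\,\tilde U\Omega$ and $\mathbb E\,\tilde UA\tilde U^t$ to be entrywise within $\eta$ of the guesses. These constraints are linear in $(\bar U,M)$, and the constant matrix $U^*$ satisfies them.

Choose the feasible pair that minimizes $|\bar U|^2+\|M\|_{\rm F}^2$, and let $\Sigma$ be its covariance matrix. If $\|\Sigma\|\le\eta$, we stop. Otherwise, let $e$ be a unit vector with $e^t\Sigma e>\eta$. We guess a grid value $x$ within $\sqrt\eta/2$ of $e\cdot U^*$, add the linear constraint $\mathbb E(e\cdot\tilde U-x)^2\le\eta/2$, and repeat. With correct guesses, $U^*$ remains feasible.

The new minimizer has $e^t\Sigma e\le\eta/2$. Since $e^t\Sigma e=e^tMe-(e\cdot\bar U)^2$ and $|\bar U|\le\sqrt k$, it lies at distance at least $\eta/(2+4\sqrt k)$ from the old one. The feasible sets are convex and nested, so the minimum increases by at least the square of this distance. The minimum never exceeds $k+k^2$. Hence the number of rounds, and the number of sequences of guesses, are bounded in terms of $k$ and $\eta$.

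We try every sequence, round each outcome as below, and keep the best. The added constraints have slack at $U^*$, and all tolerances are constants, so approximate solutions of these convex programs suffice. For the correct sequence we obtain $\tilde U$ with $\|\Sigma\|\le\eta$, and hence $\|\Sigma\|_{\rm F}^2\le k\eta$.

Finally, we round. For an entry $a=(j,i)$, write $\tilde U_a=\sqrt{w_i}(\mu_a+s_a\chi_a)$, with $\chi_a$ standard normal. Using Lemma 5.1, let $Y_a:=\sqrt\gamma(\mu_a+s_a\chi_a)+\xi_a(\chi_a)$. Then $Y\in[-1,1]^{k\times m}$ and
$$U=\sqrt\gamma\,\tilde U+\Xi,\qquad\text{where }\ \Xi_a:=\sqrt{w_i}\,\xi_a(\chi_a).$$
We claim that, for affine functions $b$ and $b'$ of $\tilde U$,
$$|\mathbb E\,\Xi_a\Xi_{a'}bb'|=O\big(|\Sigma_{aa'}|\,\|b\|_2\|b'\|_2\big),\tag{6}$$
where $\|\cdot\|_2$ is the root mean square.

Let $r$ be the correlation of $\chi_a$ and $\chi_{a'}$. If $|r|\ge1/2$, then (6) follows from Hölder's inequality and the bound on $\xi$. If $|r|<1/2$, then $\mathbb E[bb'\mid\chi_a,\chi_{a'}]$ is a quadratic polynomial with coefficients $O(\|b\|_2\|b'\|_2)$. In each of its monomials $\chi_a^{\,p}\chi_{a'}^{\,q}$, one exponent is at most 1. So one of $\chi_a^{\,p}\xi_a$ and $\chi_{a'}^{\,q}\xi_{a'}$ has mean zero. By the Hermite expansion, the mean of their product is at most $|r|$ times the product of their root mean squares, in absolute value. This is $O(|r|s_as_{a'})$, which proves (6).

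Summing (6) gives, for any affine functions $b_a$,
$$\mathbb E\Big(\sum_a\Xi_ab_a\Big)^2=O\Big(\|\Sigma\|_{\rm F}\sum_a\|b_a\|_2^2\Big).$$
So every entry of $\Xi\Omega$ and of $\Xi A\tilde U^t$ has mean square $O(\sqrt{k\eta})$. The entries of $\tilde U\Omega$ have variance at most $\eta$. The entries of $\tilde UA\tilde U^t$ are Gaussian quadratic forms of norm at most 1, so they have variance at most $2\|\Sigma\|_{\rm F}^2+4\|\Sigma\|\,|\bar U|^2\le6k\eta$. Now
$$U\Omega=\sqrt\gamma\,\tilde U\Omega+\Xi\Omega,\qquad UAU^t\succeq\gamma\,\tilde UA\tilde U^t+\sqrt\gamma\,\big(\Xi A\tilde U^t+\tilde UA\Xi^t\big).$$
By Chebyshev's inequality, (5) holds with probability at least $1/2$, provided that $\eta$ is small enough in terms of $k$ and $\delta'$. ■

**Theorem 5.3.** For every fixed $\epsilon\in(0,2/\pi)$, there is a randomized polynomial-time algorithm with the following property. Given any instance of $P(F,k)$, or any rational instance of $P'(B,k)$, it finds with probability at least $1/2$ a design whose value is at least $(2/\pi-\epsilon)^{\min\{k,m\}}$ times the optimum.

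*Proof:* By (2), it suffices to obtain the factor $(\gamma-\epsilon/2)^\rho$ for $\mathrm{opt}(B,k)$. Choose $\rho_0$ such that $(2\rho)^{-c}\gamma^\rho\ge(\gamma-\epsilon/2)^\rho$ for all $\rho\ge\rho_0$.

If $\rho\ge\rho_0$, we use Theorem 4.2, stopping after twice the bound on its expected running time. If $m<\rho_0$, we enumerate the at most $(k+1)^{2^m}$ vectors of multiplicities of the sign rows. Otherwise $k<\rho_0\le m$, and we use Lemma 5.2 with $\delta=\epsilon/2$. ■

By Theorem 2.3, the constant $2/\pi$ in Theorem 5.3 cannot be increased unless NP $\subseteq$ BPP. This holds for each fixed $k$, and for $k$ growing as fast as $m^{1-\delta}$. We have not shown that the constant is best possible when $k$ is proportional to $m$ or larger. Nor do we know whether the factor $(2\rho)^c$ in Theorem 4.2 is needed.

## References

[1] K. Ball, Volumes of Sections of Cubes and Related Problems, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1376**, Springer (1989), pp. 251-260.

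[2] N. Bansal et al., Iterative Rounding for Determinant Maximization and Real Stable Polynomials, arXiv:2612.11506 (2026).

[3] B. Barak, P. Raghavendra and D. Steurer, Rounding Semidefinite Programming Hierarchies via Global Correlation, *Proceedings of FOCS* (2011).

[4] N. Bhat, V.F. Farias, C.C. Moallemi and D. Sinha, Near-Optimal A-B Testing, *Management Science* **66** (2020), 4477-4495.

[5] J. Briët, O. Regev and R. Saket, Tight Hardness of the Non-commutative Grothendieck Problem, *Theory of Computing* **13** (2017); arXiv:1412.4413.

[6] C. Delorme and S. Poljak, Laplacian Eigenvalues and the Maximum Cut Problem, *Mathematical Programming* **62** (1993), 557-574.

[7] J.-C. Deville and Y. Tillé, Unequal Probability Sampling without Replacement through a Splitting Method, *Biometrika* **85** (1998), 89-101.

[8] O. Dykstra, Jr., The Augmentation of Experimental Data to Maximize $|X'X|$, *Technometrics* **13** (1971), 682-688.

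[9] M.X. Goemans and D.P. Williamson, Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming, *Journal of the ACM* **42** (1995), 1115-1145.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin (1988).

[11] C.W. Ko, J. Lee and K. Wayne, A Spectral Bound for D-Optimality, manuscript (1994).

[12] D.R. Lewis, Finite Dimensional Subspaces of $L_p$, *Studia Mathematica* **63** (1978), 207-212.

[13] Y. Li, The Augmented Factorization Bound for Maximum-Entropy Sampling, *Proceedings of IPCO* (2025).

[14] Y. Li, M. Fampa, J. Lee, F. Qiu, W. Xie and R. Yao, D-optimal Data Fusion: Exact and Approximation Algorithms, arXiv:2208.03589 (2022).

[15] Yu. Nesterov, Semidefinite Relaxation and Nonconvex Quadratic Optimization, *Optimization Methods and Software* **9** (1998), 141-160.

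[16] A. Nikolov, Randomized Rounding for the Largest Simplex Problem, *Proceedings of STOC* (2015).

[17] A. Pillai, G. Ponte, M. Fampa, J. Lee, M. Singh and W. Xie, Computing Experiment-Constrained D-Optimal Designs, arXiv:2411.01405 (2024).

[18] G. Ponte, M. Fampa and J. Lee, On the Relationship between MESP and 0/1 D-Opt and Their Upper Bounds, arXiv:2511.04350 (2025).

[19] P. Raghavendra and N. Tan, Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies, *Proceedings of SODA* (2012).

[20] R.E. Rietz, A Proof of the Grothendieck Inequality, *Israel Journal of Mathematics* **19** (1974), 271-276.

[21] M. Singh and W. Xie, Approximation Algorithms for D-optimal Design, *Mathematics of Operations Research* **45** (2020), 1512-1534.

[22] W.J. Welch, Branch-and-Bound Search for Experimental Designs Based on D Optimality and Other Criteria, *Technometrics* **24** (1982), 41-48.
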